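# Convergence and divergence of the extrapolated proximal difference-of-convex algorithm with arbitrary extrapolation parameters in [0, 1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extrapolated proximal difference-of-convex algorithm for a level-bounded objective $f+g_n-g_s$, where the three components are finite, convex and subanalytic, and $\nabla f$ is Lipschitz continuous. The standard convergence theory requires $\sup_k\beta_k<1$, which excludes the Nesterov-type parameters that motivate the method. We show that the iterates converge, at least at a polynomial rate, for *every* sequence $\{\beta_k\}\subseteq[0,1]$, under two conditions: one of $g_n,g_s$ is a polyhedral function plus a convex function with locally Lipschitz gradient, and there is no segment of stationary points on which all three components are affine. The Kurdyka–Łojasiewicz exponent is unrestricted, $\beta_k\equiv1$ is allowed, and all real-analytic components are covered. When such segments exist, the iterates can diverge, even for finitely smooth semialgebraic components with a convex objective. We deduce that a nondecreasing sequence $\{\beta_k\}$ gives convergence on all subanalytic problems if and only if $1-\beta_k\ge k^{-o(1)}$. The gradients $\nabla f(x^k)$ nevertheless converge on all these problems whenever $\liminf_k k(1-\beta_k)>1/2$.

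**Keywords** Difference-of-convex optimization · Extrapolation parameters · Global convergence · Subanalytic functions · Łojasiewicz inequality

**Mathematics Subject Classification** 65K05 · 90C26 · 90C30

## 1 Introduction

Many models in sparse recovery and statistical learning are difference-of-convex (DC) programs of the form

$$\min\{\Psi(x):=f(x)+g_n(x)-g_s(x)\mid x\in\mathbb R^n\}. \tag{1.1}$$

Throughout, $f,g_n,g_s:\mathbb R^n\to\mathbb R$ are convex, $\nabla f$ is $L$-Lipschitz with $L>0$, and $\Psi$ is level-bounded. Neither $g_n$ nor $g_s$ has to be differentiable.

The DC algorithm [24] replaces $g_s$ by an affine minorant at each step, and its proximal variant [15] also linearizes $f$. Wen, Chen and Pong [26] moved the linearization of $f$ to the extrapolated point $x^k+\beta_k(x^k-x^{k-1})$. Their main example is a restarted version of the FISTA parameters

$$\beta_k=\frac{t_{k-1}-1}{t_k},\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad t_{-1}=t_0=1. \tag{1.2}$$

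Liu, Pong and Takeda [20] proved convergence of the whole sequence for nonsmooth $g_s$, using the Kurdyka–Łojasiewicz (KL) property of a primal–dual function; see also [4]. Gao and Wen [14] combined this analysis with the power-type parameters of Lin, Li and Zhang [19],

$$\beta_k=\frac{t_{k-1}-1}{t_k},\qquad t_k=ak^\omega+b,\qquad \omega\in(0,1], \tag{1.3}$$

and called the method the extrapolated proximal DC algorithm (EPDCA).

The analyses in [14, 20, 26] assume $\sup_k\beta_k<1$, whereas (1.2) and (1.3) tend to one. In [14] the parameters are frozen after finitely many steps, so the asymptotic theory does not depend on $\omega$. This leaves open which extrapolation parameters the algorithm really tolerates.

For convex problems, convergence of the iterates with $\beta_k\to1$ is known for specific rules [8, 11, 17, 19]. With weaker damping, the associated flow can have bounded divergent trajectories for smooth convex objectives [21]. For nonconvex problems, the KL method [2, 3] proves convergence through finite length. It has been applied to momentum with a limit below one [18], and to flows whose damping vanishes slowly enough in terms of the Łojasiewicz exponent [16].

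In this paper we use a different source of damping, the curvature of the three components. This idea has precedents in Hessian-driven damping [1, 25], in the inertial DC algorithm [12], and in the Hessian-metric description of DC flows [22]. The last two use strong convexity. Here the curvature may degenerate, and the iterates may converge with infinite length. We therefore bound the length of the dual sequence $\nabla f(x^k)-L(x^k-x^{k-1})$ and recover $x^k$ from dual information.

Call a nondegenerate segment of stationary points *flat* if $f$, $g_n$ and $g_s$ are all affine on it. For subanalytic components, our main results are the following.

- Suppose that one of $g_n,g_s$ is a polyhedral convex function plus a convex function with locally Lipschitz gradient, and that there is no flat stationary segment. Then EPDCA converges for every $\{\beta_k\}\subseteq[0,1]$, at least at a polynomial rate (Theorems 4.2 and 4.3). This covers all real-analytic components and both test problems of [14].
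- Without these two structural conditions, $\nabla f(x^k)$ still converges if $\liminf_k k(1-\beta_k)>1/2$ (Theorem 4.4). This includes (1.2) and (1.3).
- For (1.2), and for (1.3) with any $\omega\in(0,1]$, the iterates diverge from an open set of starting points on some semialgebraic problem with a convex objective (Theorem 5.1). A nondecreasing parameter sequence gives convergence on all subanalytic problems exactly when $1-\beta_k\ge k^{-o(1)}$ (Theorem 5.2).

Section 2 collects the tools and Sect. 3 states the algorithm. Section 4 contains the convergence analysis. Section 5 treats two regularized least squares models and constructs the divergent example. Section 6 concludes.

## 2 Preliminaries

We write $\partial$ for the limiting subdifferential, which is the usual one for convex functions. The letters $C,c$ denote positive constants that do not depend on the iteration indices and may change between occurrences.

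For a differentiable convex function $F$, let $B_F(x,y):=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. If $\nabla F$ is $\ell$-Lipschitz, then

$$\|\nabla F(x)-\nabla F(y)\|^2\le 2\ell\,B_F(x,y). \tag{2.1}$$

This follows by taking one gradient step of size $1/\ell$ from $x$ on the nonnegative function $B_F(\cdot,y)$. The same proof applies to $x,y$ in a ball of radius $\varrho$ if the hypotheses hold on the concentric ball of radius $3\varrho$.

For convex $F$ and fixed $\xi$, the set $\{x:\xi\in\partial F(x)\}$ is convex, and $F$ is affine on it.

A function is *subanalytic* if its graph is a subanalytic set. Examples are semialgebraic and real-analytic functions. Restrictions of continuous subanalytic functions to compact balls are definable in the o-minimal structure $\mathbb R_{\rm an}$. Hence the sums, gradients, subdifferential graphs and extrema over compact sets used below are subanalytic [13].

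**Lemma 2.1** *Let $K$ be a compact subanalytic set.*

(i) *If $F_1,F_2:K\to[0,\infty)$ are continuous and subanalytic, and $F_2$ vanishes wherever $F_1$ does, then $F_2\le CF_1^\kappa$ for some $\kappa\in(0,1]$.*

(ii) *If a continuous subanalytic map on $K$ has finite fibers, their cardinalities are bounded.*

(iii) *If $H$ is locally Lipschitz and subanalytic on the ambient space and $\zeta\in\mathbb R$, there is $\theta\in[\frac12,1)$ such that*
$$|H(z)-\zeta|^\theta\le C\operatorname{dist}(0,\partial H(z))$$
*for all $z\in K$ with $H(z)$ sufficiently close to $\zeta$.*

Parts (i) and (ii) are classical [5, 13]. Part (iii) follows from [7, Theorem 3.1] by covering $K\cap\{H=\zeta\}$ with finitely many neighborhoods. We also use a standard estimate; compare [2].

**Lemma 2.2** *Let $\nu>1$, and let $1\ge a_0\ge\dots\ge a_J\ge0$ satisfy $a_{j+1}^\nu\le C(a_j-a_{j+1})$. Then $a_J\le C'J^{-1/(\nu-1)}$, where $C'$ depends only on $C$ and $\nu$.*

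*Proof* Assume $a_J>0$. The difference $a_{j+1}^{1-\nu}-a_j^{1-\nu}$ is at least $(\nu-1)2^{-\nu}/C$ if $a_{j+1}\ge a_j/2$, and at least $2^{\nu-1}-1$ otherwise. Sum over $j$. □

## 3 Extrapolated proximal difference-of-convex algorithm

We consider the iteration of [14, 26] with the full parameter range $[0,1]$.

> **EPDCA**
>
> **Input:** $x^0\in\mathbb R^n$ and $\{\beta_k\}\subseteq[0,1]$. Put $x^{-1}=x^0$.
>
> **for** $k=0,1,2,\dots$, choose $\xi^{k+1}\in\partial g_s(x^k)$ and set
> $$\begin{aligned}y^k&=x^k+\beta_k(x^k-x^{k-1}),\\ x^{k+1}&=\arg\min_x\Big\{g_n(x)+\langle\nabla f(y^k)-\xi^{k+1},x\rangle+\frac L2\|x-y^k\|^2\Big\}.\end{aligned}\tag{3.1}$$
> **end for**

The following assumptions are used only where stated.

**Assumption A** The functions $f,g_n,g_s$ are subanalytic.

**Assumption B** At least one of $g_n,g_s$ is the sum of a polyhedral convex function and a convex function with locally Lipschitz gradient.

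**Remark 3.1** (i) Either summand in Assumption B may be zero. Thus it holds for $g_n=\lambda\|\cdot\|_1$ and any $g_s$.

(ii) The parameters may depend on the iterates. In particular, adaptive restart [23] is allowed without an additional fixed restart.

(iii) In (1.3) we take $a>0$, $b\ge1$ and $t_{-1}=t_0$, so that $\beta_k\in[0,1)$. Then $k^\omega(1-\beta_k)\to1/a$ if $\omega<1$, and $k(1-\beta_k)\to1+1/a$ if $\omega=1$. For (1.2), $k(1-\beta_k)\to3$.

## 4 Convergence analysis

In this section $\{x^k\}$ is any sequence generated by EPDCA. The optimality condition in (3.1) reads
$$\eta^{k+1}:=\xi^{k+1}-\nabla f(y^k)-L(x^{k+1}-y^k)\in\partial g_n(x^{k+1}).$$
Put $d^k:=x^k-x^{k-1}$ and define the auxiliary sequences
$$E_k:=\Psi(x^k)+\tfrac L2\|d^k\|^2,\qquad D_k:=E_k-E_{k+1},$$
$$s^k:=\nabla f(x^k)-Ld^k,\qquad \rho^k:=\nabla f(x^k)+\eta^k-\xi^k.$$
We also need the nonnegative linearization gaps
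$$\begin{aligned}G^n_k&:=g_n(x^k)-g_n(x^{k+1})+\langle\eta^{k+1},d^{k+1}\rangle,\\ G^s_k&:=g_s(x^{k+1})-g_s(x^k)-\langle\xi^{k+1},d^{k+1}\rangle.\end{aligned}$$
Finally, let $q:=\frac L2\|\cdot\|^2-f$. This function is convex with $L$-Lipschitz gradient.

**Lemma 4.1** *For all $k\ge0$,*
$$D_k=\tfrac L2(1-\beta_k^2)\|d^k\|^2+B_f(x^k,y^k)+B_q(x^{k+1},y^k)+G^n_k+G^s_k, \tag{4.1}$$
$$\|\rho^{k+1}\|^2\le2LD_k,\qquad \|s^{k+1}-s^k\|^2\le6LD_k, \tag{4.2}$$
$$\|d^k\|\le\|d^{k+1}\|+\sqrt{6D_k/L}. \tag{4.3}$$
*Moreover, if $i<j$ and $\|s^l-s^j\|\le\frac L4\|d^l\|$ for $i<l\le j$, then*
$$\sum_{l=i+1}^j\|d^l\|^2\le4\|d^j\|\,\|x^j-x^i\|. \tag{4.4}$$

*Proof* Expanding $f$ at $y^k$ and using the definition of $\eta^{k+1}$ gives
$$\Psi(x^k)-\Psi(x^{k+1})=B_f(x^k,y^k)-B_f(x^{k+1},y^k)+G^n_k+G^s_k+L\langle x^{k+1}-y^k,d^{k+1}\rangle.$$
The last term equals $\frac L2(\|x^{k+1}-y^k\|^2+\|d^{k+1}\|^2-\beta_k^2\|d^k\|^2)$. This proves (4.1).

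Next, $\rho^{k+1}=\nabla q(y^k)-\nabla q(x^{k+1})$ and
$$s^{k+1}-s^k=\rho^{k+1}+\big(\nabla f(y^k)-\nabla f(x^k)\big)+L(1-\beta_k)d^k.$$
By (2.1) and $(1-\beta_k)^2\le1-\beta_k^2$, the squared norms of the three summands are at most $2L$ times the third, second and first terms of (4.1), respectively. This gives (4.2). The identity
$$Ld^k=\nabla q(x^{k+1})-\nabla q(x^k)+s^{k+1}-s^k$$
then gives (4.3).

For (4.4), let $F:=f-\langle s^j,\cdot\rangle$, so that $\nabla F(x^l)=Ld^l+s^l-s^j$. The descent lemma yields
$$F(x^l)-F(x^{l-1})\ge\langle\nabla F(x^l),d^l\rangle-\tfrac L2\|d^l\|^2\ge\tfrac L4\|d^l\|^2.$$
Sum over $l$ and use the convexity bound $F(x^j)-F(x^i)\le L\langle d^j,x^j-x^i\rangle$. □

Inequalities (4.3) and (4.4) say that the iterates can neither slow down nor remain in a small region without losing energy, even when $\beta_k=1$.

**Definition 4.1** A point $x$ is *stationary* if $0\in\nabla f(x)+\partial g_n(x)-\partial g_s(x)$. We write $\mathcal X$ for the set of such points. A *flat stationary segment* is a nondegenerate segment in $\mathcal X$ on which $f,g_n,g_s$ are all affine.

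**Theorem 4.1** (Subsequential convergence) *For any $\{\beta_k\}\subseteq[0,1]$, the sequence $\{x^k\}$ is bounded, $d^k\to0$, and all accumulation points belong to $\mathcal X$. Moreover, $E_k$ and $\Psi(x^k)$ have a common limit $\zeta$.*

*Proof* By (4.1), $\{E_k\}$ is nonincreasing and $\Psi(x^k)\le E_k\le\Psi(x^0)$. Hence $\{x^k\}$ has finite diameter $\Lambda$, $\{E_k\}$ converges, and $D_k\to0$.

Suppose that $\|d^i\|\ge2c>0$ for infinitely many $i$. Fix $M\ge1$, take such an $i$ sufficiently large, and put $j=i+M$. By (4.2) and (4.3), $\|d^l\|\ge c$ and $\|s^l-s^j\|\le Lc/4$ for $i<l\le j$. Then (4.4) gives $Mc^2\le4\Lambda^2$, which is false for large $M$.

Thus $d^k\to0$ and $E_k-\Psi(x^k)\to0$. Stationarity follows from $\rho^k\to0$, because $\partial g_n$ and $\partial g_s$ are locally bounded and have closed graphs. □

Put $e_k:=E_k-\zeta$, so that $e_k\downarrow0$. Fix a closed ball $\mathbb B$ containing every point within distance one of $\{\Psi\le\Psi(x^0)\}$.

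**Proposition 4.1** *Under Assumption A there is $\theta\in[\frac12,1)$, depending only on the problem, $\mathbb B$ and $\zeta$, such that for all large $k$,*
$$\Big|e_k-\tfrac L2\|d^k\|^2\Big|=|\Psi(x^k)-\zeta|\le CD_{k-1}^{1/(2\theta)}. \tag{4.5}$$

*Proof* We use a truncated form of the primal–dual function in [4, 20]:
$$h(\xi):=\max_{z\in\mathbb B}\{\langle\xi,z\rangle-g_s(z)\},\qquad H(x,\xi):=f(x)+g_n(x)-\langle x,\xi\rangle+h(\xi).$$
It is locally Lipschitz and subanalytic. Let $\theta$ be given by Lemma 2.1(iii) on $\mathbb B\times\partial g_s(\mathbb B)$.

We now correct $\xi^k$ in the manner of Brøndsted and Rockafellar [9]. Set $z:=\operatorname{prox}_{g_s}(x^k+\xi^k)$ and $\tilde\xi:=x^k+\xi^k-z\in\partial g_s(z)$. Since $\xi^k\in\partial g_s(x^{k-1})$,
$$g_s(z)\ge g_s(x^k)+\langle\xi^k,z-x^k\rangle-G^s_{k-1}.$$
Consequently
$$0\le\delta:=g_s(x^k)-g_s(z)-\langle\tilde\xi,x^k-z\rangle\le G^s_{k-1}-\|x^k-z\|^2.$$
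Thus $\delta+\|x^k-z\|^2\le D_{k-1}$, and $z\in\mathbb B$ for large $k$. For such $k$, the point $z$ attains the maximum defining $h(\tilde\xi)$. It follows that
$$H(x^k,\tilde\xi)=\Psi(x^k)+\delta,\qquad (\rho^k+z-x^k,\ z-x^k)\in\partial H(x^k,\tilde\xi).$$
This subgradient has norm at most $C\sqrt{D_{k-1}}$. Lemma 2.1(iii) and $\theta\ge\frac12$ give (4.5). □

The next definition describes when gradients locate a stationary point up to finitely many choices.

**Definition 4.2** A point $\bar x\in\mathcal X$ is *rigid* if there are an open ball $V$ centered at $\bar x$ and a convex subanalytic function $\varphi:V\to\mathbb R$ with Lipschitz gradient such that $g_n+g_s-\varphi$ is convex on $V$, and
$$P:=(\nabla f,\nabla\varphi)$$
has finite fibers on $\mathcal X\cap V$.

**Proposition 4.2** *Under Assumptions A and B, a stationary point is rigid if it has a neighborhood containing no flat stationary segment.*

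*Proof* Suppose that $g_n=\varphi+\pi$, with $\pi$ polyhedral and $\varphi$ as in Assumption B. Take an open ball $V$ around the point that contains no flat stationary segment. Only the finiteness of the fibers needs proof.

The map $\partial\pi$ takes finitely many values. An infinite fiber would therefore contain points $x\ne x'$ with $\partial\pi(x)=\partial\pi(x')=:Q$. Then $f,\varphi,\pi$ are affine on $[x,x']$. Along this segment $P$ is constant and $Q\subseteq\partial\pi$.

Put $v_0:=\nabla f(x)+\nabla\varphi(x)$. Stationarity gives $v,v'\in Q$ with
$$\xi:=v_0+v\in\partial g_s(x),\qquad \xi':=v_0+v'\in\partial g_s(x').$$
Both $\langle v,x-x'\rangle$ and $\langle v',x-x'\rangle$ equal $\pi(x)-\pi(x')$, so $\langle\xi-\xi',x-x'\rangle=0$. The two subgradient inequalities for $g_s$ between $x$ and $x'$ must then be equalities. Hence $\xi$ is a subgradient of $g_s$ on all of $[x,x']$. This segment is flat and stationary, a contradiction.

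If $g_s=\varphi+\pi$, apply the same argument to $g_n$ with $v_0:=\nabla\varphi(x)-\nabla f(x)$. □

Suppose now that Assumption A holds and that $\bar x$ is a rigid accumulation point. Choose a closed ball $W$ with center $\bar x$ and radius $\varrho\le1$ such that:

- the concentric closed ball of radius $3\varrho$ lies in $V$;
- $\bar x$ is the only point of $\mathcal X\cap W$ where $P=P(\bar x)$.

Let $x^l,x^{l+1}\in W$ have midpoint $z$. The subgradient inequalities at $z$, together with the convexity of $g_n+g_s-\varphi$, give
$$B_\varphi(x^l,z)+B_\varphi(x^{l+1},z)=\varphi(x^l)+\varphi(x^{l+1})-2\varphi(z)\le G^n_l+G^s_l.$$
By (2.1), $\|\nabla\varphi(x^{l+1})-\nabla\varphi(x^l)\|\le C\sqrt{D_l}$. Together with (4.2), this shows that whenever $x^i,\dots,x^j\in W$,
$$\|P(x^j)-P(x^i)\|\le L\|d^i\|+L\|d^j\|+C\sum_{l=i}^{j-1}\sqrt{D_l}. \tag{4.6}$$

Define a stationarity residual by
$$R(x):=\min\big\{\|x-z\|+\|x-z'\|+\|\nabla f(x)+\eta-\xi\|\ :\ z,z'\in\mathbb B,\ \eta\in\partial g_n(z),\ \xi\in\partial g_s(z')\big\}.$$
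It is continuous and subanalytic, its zero set is $\mathcal X\cap\mathbb B$, and
$$R(x^k)\le\|d^k\|+\sqrt{2LD_{k-1}}. \tag{4.7}$$

By Lemma 2.1(ii), the fibers of $P$ on $\mathcal X\cap W$ have at most $N$ points for some $N\ge1$. Apply Lemma 2.1(i) on $W^{N+1}$ and on $W$. It provides $\kappa\in(0,1]$ such that, for $z_0,\dots,z_N,x\in W$,
$$\min_{t\ne t'}\|z_t-z_{t'}\|\le C\Big(\sum_{t=0}^N\big[R(z_t)+\|P(z_t)-P(z_0)\|\big]\Big)^\kappa, \tag{4.8}$$
$$\|x-\bar x\|\le C\big(R(x)+\|P(x)-P(\bar x)\|\big)^\kappa. \tag{4.9}$$
Set
$$\gamma:=\max\{2\theta,\ 2-\kappa\}\in[1,2).$$
The following lemma is the key step. It bounds the time needed to halve the energy.

**Lemma 4.2** *In this setting there is $k_0$ with the following property. If $k_0\le i\le j$ and $x^i,\dots,x^j\in W$, then*
$$e_j\ge e_i/2>0\quad\Longrightarrow\quad j-i\le Ce_i^{1-\gamma}, \tag{4.10}$$
*and in all cases*
$$\sum_{l=i}^j\sqrt{D_l}\le Ce_i^{1-\gamma/2}. \tag{4.11}$$

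*Proof* Take $k_0$ such that $e_{k_0}\le1$ and (4.5) holds from $k_0$ on. To prove (4.10), put
$$e:=e_i,\qquad v:=\sqrt{e/L},\qquad M:=\lceil C_1e^{(\kappa-1)/2}\rceil.$$
We will choose $C_1$ large and then $c_1$ small. We claim that every block $I\subseteq(i,j]$ of $(2N+1)M$ consecutive integers satisfies
$$\sum_{l\in I}D_{l-1}>c_1Me^\gamma. \tag{4.12}$$

Suppose not. The Cauchy–Schwarz inequality and $\gamma\ge2-\kappa$ give
$$\sum_{l\in I}\sqrt{D_{l-1}}\le\sqrt{(2N+1)c_1}\,Me^{\gamma/2}\le\sqrt{(2N+1)c_1}\,(C_1+1)\sqrt e\le\frac{\sqrt e}{20}, \tag{4.13}$$
provided $c_1$ is small enough.

Split $I$ into consecutive sub-blocks of length $M$, numbered $0,\dots,2N$. In sub-block $2t$, choose $l_t$ with $D_{l_t-1}\le c_1e^\gamma\le c_1e^{2\theta}$. For small $c_1$, (4.5) gives $\frac L2\|d^{l_t}\|^2\in[e/4,5e/4]$. Hence
$$0.7v\le\|d^{l_t}\|\le2v\qquad(t=0,\dots,N).$$
By (4.3) and (4.13), $\|d^l\|\ge v/2$ for all $l\in I$ with $l\ge l_0$. By (4.2) and (4.13), $\|s^l-s^{l'}\|\le Lv/8$ for $l,l'\in I$.

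We may therefore apply (4.4) between any two selected indices. They differ by at least $M$, so
$$\|x^{l_t}-x^{l_{t'}}\|\ge\frac{Mv}{32}\ge\frac{C_1}{32\sqrt L}\,e^{\kappa/2}\qquad(t\ne t').$$
On the other hand, (4.6), (4.7) and (4.13) give
$$R(x^{l_t})+\|P(x^{l_t})-P(x^{l_0})\|\le C\sqrt e.$$
By (4.8), two selected points are within $C_2e^{\kappa/2}$ of each other, where $C_2$ does not depend on $C_1$ or $c_1$. Choosing $C_1>32\sqrt L\,C_2$ gives a contradiction and proves (4.12).

The total decrease of the energy is at most $e$. Thus $(i,j]$ contains at most $e^{1-\gamma}/(c_1M)$ disjoint blocks, and
$$j-i\le(2N+1)\big(e^{1-\gamma}/c_1+M\big)\le Ce^{1-\gamma},$$
because $(\kappa-1)/2\ge1-\gamma$. This proves (4.10).

For (4.11), discard the indices with $e_l=0$, at which $D_l=0$. Group the remaining $l\in[i,j]$ according to $2^{-t-1}e_i<e_l\le2^{-t}e_i$. By (4.10), group $t$ has at most $C(2^{-t}e_i)^{1-\gamma}$ members. The sum of $D_l$ over it is at most $2^{-t}e_i$. By the Cauchy–Schwarz inequality, it contributes at most $C(2^{-t}e_i)^{1-\gamma/2}$ to (4.11). These bounds are summable because $\gamma<2$. □

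**Theorem 4.2** (Global convergence for arbitrary parameters) *Let Assumption A hold, and let $\{\beta_k\}\subseteq[0,1]$ be arbitrary. Then $\{x^k\}$ converges to a rigid stationary point in each of the following cases:*

(i) *some accumulation point is rigid;*

(ii) *Assumption B holds, and some accumulation point has a neighborhood containing no flat stationary segment;*

(iii) *$f,g_n,g_s$ are real-analytic on $\mathbb R^n$.*

*Proof* (i) Let $\bar x$ be a rigid accumulation point. If $i\ge k_0$ and $x^i,\dots,x^j\in W$, then (4.6), (4.9) and (4.11) give
$$\|x^j-\bar x\|\le C\Big(R(x^j)+\|P(x^i)-P(\bar x)\|+\|d^i\|+\|d^j\|+e_i^{1-\gamma/2}\Big)^\kappa.$$
Fix $\varepsilon\in(0,\varrho/2]$. By Theorem 4.1 and (4.7), we can choose $i$ large, with $x^i\in W$ close to $\bar x$, so that for all $j\ge i$ the right-hand side is at most $\varepsilon$ and $\|d^{j+1}\|\le\varrho/2$. By induction, $x^j\in W$ and $\|x^j-\bar x\|\le\varepsilon$ for all $j\ge i$. Hence $x^k\to\bar x$.

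(ii) This follows from (i) and Proposition 4.2.

(iii) Assumption B holds. An analytic function that is affine on a segment is affine on the whole line through it. A flat stationary segment would therefore make $\Psi$ affine on a line, contrary to level-boundedness. Now apply (ii). □

**Theorem 4.3** (Rate of convergence) *Under the hypotheses of Theorem 4.2, let $\bar x$ be the limit. The exponents $\theta,\kappa,\gamma$ above depend only on the problem, $x^0$ and $\bar x$, and the following statements hold.*

(i) *If $\gamma=1$, then $x^k\to\bar x$ R-linearly.*

(ii) *If $\gamma>1$, then $\|x^k-\bar x\|=O\big(k^{-\kappa(2-\gamma)/(2\gamma-2)}\big)$.*

(iii) *If $f+\varphi$ is strongly convex near $\bar x$, then the rate is R-linear for $\theta=\frac12$, and $O\big(k^{-(1-\theta)/(2\theta-1)}\big)$ for $\theta>\frac12$.*

*Proof* Put $T_k:=\sum_{l\ge k}\sqrt{D_l}$. For large $k$, (4.11) gives $T_k\le Ce_k^{1-\gamma/2}$. Summing (4.3) gives $\|d^k\|\le CT_k$. Letting $j\to\infty$ in (4.6), and using (4.7) and (4.9), we obtain
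$$\|x^k-\bar x\|\le CT_{k-1}^\kappa\le Ce_{k-1}^{\kappa(1-\gamma/2)}.$$
Now add the sizes of the groups in the proof of (4.11). If $\gamma=1$, their sizes are bounded, so $e_k$ decays geometrically. If $\gamma>1$ and $e_k>0$, we get $k\le Ce_k^{1-\gamma}$. This proves (i) and (ii).

In case (iii), shrink $W$ so that $\|x-x'\|\le C\|P(x)-P(x')\|$ on $W$. We can then take $N=1$ and $\kappa=1$, so $\gamma=2\theta$. □

The rates in (iii) have the same form as those proved in [14, Theorem 4.3] under $\sup_k\beta_k<1$. In general, however, Theorem 4.2 cannot be obtained by proving finite length.

**Example 4.1** Take $n=1$, $f(x)=\sqrt{1+x^4}-1$, $g_n=g_s=0$, $\beta_k\equiv1$ and $x^0\ne0$. Then $x^k\to0$, but $\sum_k|d^k|=\infty$.

Indeed, $y-f'(y)/L$ vanishes only at $y=0$, so backward induction shows that $E_k>0$ for all $k$. For $j\ge k$ we have $|x^j|+|y^j|\le CE_k^{1/4}$ and $|d^j|\le CE_k^{1/2}$. Since $f''(x)=O(x^2)$, (4.1) gives
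$$D_j\le CE_k^{1/2}|d^j|^2+f'(y^j)^2/(2L).$$
Since $f'(y^j)=L(d^j-d^{j+1})$, summation by parts gives
$$\frac1L\sum_{j\ge k}f'(y^j)^2=f'(y^k)d^k+\sum_{j\ge k}\big(f'(y^{j+1})-f'(y^j)\big)d^{j+1}\le CE_k^{5/4}+CE_k^{1/2}\sum_{j\ge k}|d^j|^2.$$
Therefore $E_k\le CE_k^{5/4}+CE_k\sum_{j\ge k}|d^j|$, and the tails of $\sum_j|d^j|$ do not tend to zero.

We next allow flat segments and drop Assumption B.

**Theorem 4.4** (General subanalytic problems) *Let Assumption A hold.*

(i) *If $\liminf_k k(1-\beta_k)>\frac12$, then $\sum_k\sqrt{D_k}<\infty$ and $\{\nabla f(x^k)\}$ converges. If, in addition, $g_n$ or $g_s$ has a locally Lipschitz gradient, then all accumulation points lie in one convex subset of $\mathcal X$ on which $f,g_n,g_s$ are affine.*

(ii) *Suppose that, for every $\varepsilon>0$,*
$$\sum_{k<i\le k+k^\varepsilon}(1-\beta_i)\ge1\quad\text{for all large }k. \tag{4.14}$$
*Then $\sum_k\|d^k\|<\infty$, and $\{x^k\}$ converges to a stationary point.*

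*Proof* Inequality (4.5) remains valid when $\theta$ is increased, so assume $\theta\in(\frac12,1)$.

(i) There is $\alpha>1$ with $1-\beta_k^2\ge\alpha/k$ for large $k$. Choose $\nu,\delta>0$ such that
$$\vartheta:=(1+\nu)(\alpha^{-1}+2\delta)<1,\qquad 1+\nu<\frac1{2\theta-1}.$$
By (4.1), (4.5) and Young's inequality,
$$e_k\le\frac k\alpha D_k+\delta kD_{k-1}+Ck^{-1/(2\theta-1)}.$$
Let $S_J:=\sum_{k=k_1}^Jk^{1+\nu}D_k$, with $k_1$ large. Summation by parts gives
$$S_J\le C+(1+\nu)\sum_{k=k_1+1}^Jk^\nu e_k\le C+\vartheta S_J.$$
Thus $\sum_kk^{1+\nu}D_k<\infty$, and the Cauchy–Schwarz inequality gives $\sum_k\sqrt{D_k}<\infty$. By (4.2), $s^k$ converges to some $s^*$. Since $d^k\to0$, also $\nabla f(x^k)\to s^*$.

Under the additional hypothesis, (2.1) and (4.1) show that one of $\{\eta^k\},\{\xi^k\}$ has finite length. Since $\rho^k\to0$, both converge, say to $\eta^*$ and $\xi^*$, and $s^*+\eta^*-\xi^*=0$. The required convex set is
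$$\{x:\nabla f(x)=s^*,\ \eta^*\in\partial g_n(x),\ \xi^*\in\partial g_s(x)\}.$$

(ii) Fix $\varepsilon\in(0,1)$. For large $J$ and $k\in[J,2J]$, put $M:=\lceil(2J)^\varepsilon\rceil$ and $\Delta_k:=e_k-e_{k+M+1}$. By (4.1) and (4.14), some $i\in(k,k+M]$ satisfies $\frac L2\|d^i\|^2\le\Delta_k$. Hence (4.5) and (4.3) give
$$e_{k+M+1}^{2\theta}\le e_i^{2\theta}\le C\Delta_k,\qquad \|d^k\|\le C\sqrt{M\Delta_k}.$$
Apply Lemma 2.2 along a progression of step $M+1$ in $[J,2J]$. This yields $e_k=O(k^{-(1-\varepsilon)/(2\theta-1)})$. Since $\sum_{k=J}^{2J}\Delta_k\le(M+1)e_J$, it follows that
$$\sum_{k=J}^{2J}\|d^k\|\le CM\sqrt{Je_J}\le CJ^{\,\varepsilon+\frac12-\frac{1-\varepsilon}{2(2\theta-1)}}.$$
As $\varepsilon\downarrow0$, the exponent tends to $-(1-\theta)/(2\theta-1)<0$. Choose $\varepsilon$ small and sum over dyadic values of $J$. □

## 5 Applications and a counterexample

### 5.1 DC regularized least squares

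Let $f(x)=\frac12\|Ax-b\|^2$. For any subanalytic regularizer components $g_n,g_s$ satisfying the assumptions of (1.1), Theorem 4.4(i) shows that the fitted values $Ax^k$ converge under (1.2) and (1.3), without restart or freezing. For the two models tested in [14], much more holds.

**Corollary 5.1** *Let $\lambda,\epsilon>0$, and consider either*

(a) *$g_n(x)=\lambda\|x\|_1$ and $g_s(x)=\lambda\|x\|$, where $A$ has no zero column [27]; or*

(b) *$g_n(x)=\frac\lambda\epsilon\|x\|_1$ and $g_s(x)=\lambda\sum_i\big[|x_i|/\epsilon-\log(1+|x_i|/\epsilon)\big]$ [10].*

*Then EPDCA converges to a stationary point for every $\{\beta_k\}\subseteq[0,1]$. The rates of Theorem 4.3(iii) hold in case (b), and in case (a) if the limit is nonzero.*

*Proof* Both objectives are level-bounded [14], and Assumptions A and B hold. In (b), $g_s$ has a Lipschitz gradient and is strongly convex on bounded sets. We may take $\varphi=g_s$ at every stationary point.

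In (a), the inner product of the stationarity condition with $x$ gives
$$\langle Ax-b,Ax\rangle+\lambda(\|x\|_1-\|x\|)=0.$$
If $x\ne0$ and $Ax=0$, then $x$ has exactly one nonzero entry, so $A$ has a zero column. Thus $Ax\ne0$ at every nonzero stationary point.

The Euclidean norm is affine only on segments contained in rays from the origin, and $f$ is affine only along $\ker A$. Hence there is no flat stationary segment. The same observation shows that the Hessian of $f+\lambda\|\cdot\|$ is positive definite at every nonzero stationary point. There we take $\varphi=\lambda\|\cdot\|$. □

### 5.2 Divergence along a flat set

Write $\Gamma_J:=\sum_{k=1}^J(1-\beta_k)$.

**Theorem 5.1** (Divergence) *Let $\tau\in(0,1)$ and let $p\ge2$ be an integer. There is a problem (1.1) on $\mathbb R^4$ with $g_n=0$, with $f,g_s$ semialgebraic of class $C^p$, and with $\Psi$ convex, that has the following property. For each Lipschitz constant $L$ of $\nabla f$, there is a nonempty open set of starting points from which $\{x^k\}$ fails to converge whenever $\{\beta_k\}\subseteq[0,1]$ satisfies*
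$$\Gamma_J\le J^{1-\tau}\quad\text{for infinitely many }J. \tag{5.1}$$

We first construct the problem. Choose an even integer $m\ge6$ such that $\sigma:=1/(m-2)<\tau/2$. Write $x=(u,w)\in\mathbb C^2\cong\mathbb R^4$, and define the real polynomials
$$\begin{aligned}g_0(u,w)&:=\tfrac12|u|^2(1+|w|^2)+\tfrac\varepsilon2\operatorname{Re}(\bar wu^2),\\ \Psi_0(u,w)&:=|u|^m\big(\tfrac1m+3|w|^2\big)+\varepsilon|u|^{m-2}\operatorname{Im}(\bar wu^2).\end{aligned}$$
Their real gradients, written as complex numbers, are
$$\begin{aligned}\nabla_ug_0&=(1+|w|^2)u+\varepsilon w\bar u,\qquad \nabla_wg_0=|u|^2w+\tfrac\varepsilon2u^2,\\ \nabla_u\Psi_0&=|u|^{m-2}\big[(1+3m|w|^2)u+2\mathrm i\varepsilon w\bar u\big]+\varepsilon(m-2)|u|^{m-4}\operatorname{Im}(\bar wu^2)\,u,\\ \nabla_w\Psi_0&=6|u|^mw-\mathrm i\varepsilon|u|^{m-2}u^2.\end{aligned}\tag{5.2}$$

For $u\ne0$, let $S:=\operatorname{diag}(I_2,|u|I_2)$. By homogeneity in $u$, the matrices
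$$S^{-1}\nabla^2g_0\,S^{-1}\qquad\text{and}\qquad|u|^{2-m}S^{-1}\nabla^2\Psi_0\,S^{-1}$$
are continuous functions of $(u/|u|,w,\varepsilon)$ alone. Both are $\succeq I$ when $w=0$ and $\varepsilon=0$. Hence there is $\varrho\in(0,1)$, depending only on $m$, such that $g_0$ and $\Psi_0$ are convex on $\{\|x\|\le3\varrho\}$ for $\varepsilon\le\varrho$. We fix $\varepsilon\in(0,\varrho/10)$, sufficiently small in terms of $m$ for the estimates below.

Let $\chi$ be a semialgebraic $C^p$ function equal to one for $\|x\|\le2\varrho$ and to zero for $\|x\|\ge3\varrho$. Let $\psi$ be a convex, piecewise polynomial $C^p$ function with $\psi=0$ on $[0,\varrho]$ and $\psi''=1$ on $[2\varrho,\infty)$. The Hessian of $\psi(\|x\|)$ is bounded and positive semidefinite, and it is uniformly positive definite for $\|x\|\ge2\varrho$. For large $\Lambda$, the functions
$$g_s:=\chi g_0+\Lambda\psi(\|\cdot\|),\qquad \Psi:=\chi\Psi_0+\Lambda\psi(\|\cdot\|),\qquad f:=g_s+\Psi$$
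are therefore convex, coercive, semialgebraic and $C^p$, with bounded Hessians. On $\{\|x\|\le\varrho\}$ we have $g_s=g_0$ and $\Psi=\Psi_0$. Any Lipschitz constant $L$ of $\nabla f$ is at least one.

With $A_k:=\int_0^1\nabla^2f(x^k+t\beta_kd^k)\,dt$, we have $0\preceq A_k\preceq LI$, and EPDCA becomes
$$Ld^{k+1}=\beta_k(LI-A_k)d^k-\nabla\Psi(x^k). \tag{5.3}$$
Write $x^k=(u^k,w^k)$, $d^k=(d^k_u,d^k_w)$ and $r_k:=|u^k|$.

**Lemma 5.1** *There is $\delta>0$, depending only on $m,\varepsilon,L$, with the following property. If $0<r_0<\delta/2$ and $|w^0|<2\varepsilon$, then for every $\{\beta_k\}\subseteq[0,1]$ and every $k$,*
$$0<r_k\le\delta,\qquad|w^k|\le3\varepsilon,\qquad|d^k_u|\le2r_k^{m-1},\qquad|d^k_w|\le r_k^{m-2}. \tag{5.4}$$
*Moreover, $ck^{-\sigma}\le r_k\le Ck^{-\sigma}$ for $k\ge1$.*

*Proof* Take $\delta\le\varepsilon$ small. In the proof of (5.4), the constants in $O(\cdot)$ depend only on $m$. The bounds hold for $k=0$. Assume that they hold up to $k$, and put $r:=r_k$.

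The segment $\{x^k+td^k:|t|\le1\}$ lies in $\{\|x\|\le\varrho\}$. By (5.2), the blocks of $A_k$ satisfy
$$A_{uu}=I+O(\varepsilon^2),\qquad A_{ww}=a_kI\quad\text{with } r^2/2\le a_k\le L,$$
$$A_{wu}h=2\langle u^k,h\rangle w^k+\varepsilon u^kh+O(\varepsilon^2r|h|).$$
In particular, $\|A_{uw}\|=O(\varepsilon r)$. Also $|\nabla_u\Psi(x^k)|=(1+O(\varepsilon^2))r^{m-1}$. The $u$-component of (5.3) gives
$$|d_u^{k+1}|\le\Big(2-\frac{1-O(\varepsilon)}L\Big)r^{m-1}\le\Big(2-\frac1{2L}\Big)r^{m-1}.$$
The $w$-component has the form
$$d_w^{k+1}=\beta_k\Big(1-\frac{a_k}L\Big)d_w^k-\frac{r^m}L(c_kw^k+b_k), \tag{5.5}$$
where
$$c_k=6+2\beta_k\langle u^k,d_u^k\rangle r^{-m}\in[2,10],\qquad|b_k|\le3\varepsilon+O(\varepsilon^2)\le4\varepsilon.$$
Thus $|d_w^{k+1}|\le(1-r^2/(4L))\,r^{m-2}$ once $34\varepsilon\le\frac14$. Since $m\ge6$,
$$|r_{k+1}/r-1|\le2r^{m-2}\le2\delta^2r^2. \tag{5.6}$$
For small $\delta$, this proves $r_{k+1}>0$ and the last two bounds of (5.4) at $k+1$.

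To bound $w^{k+1}$, fix a unit vector $v\in\mathbb C$ and set
$$Y_j:=4L\langle v,d_w^j\rangle_+/r_j^2,\qquad Z_j:=\langle v,w^{j-1}\rangle+Y_j.$$
Then $\langle v,w^j\rangle\le Z_j$ and $Z_0\le2\varepsilon$. For $j\le k$ there are two cases.

- If $\langle v,w^j\rangle\ge2\varepsilon$, then $\langle v,c_jw^j+b_j\rangle\ge0$. By (5.5) and (5.6),
$$Y_{j+1}\le\big(1-r_j^2/(4L)\big)Y_j=Y_j-\langle v,d_w^j\rangle_+,$$
so $Z_{j+1}\le Z_j$.
- Otherwise, $Z_{j+1}\le2\varepsilon+4Lr_{j+1}^{m-4}\le3\varepsilon$ for small $\delta$.

Hence $Z_{k+1}\le3\varepsilon$. As $v$ is arbitrary, $|w^{k+1}|\le3\varepsilon$. Finally, $\Psi(x^{k+1})\le\Psi(x^0)$, and $\Psi_0=(1/m+O(\varepsilon^2))|u|^m$ for $|w|\le3\varepsilon$. This gives $r_{k+1}\le2r_0\le\delta$ and completes the induction.

By (5.6), $r_{k+1}^{2-m}\le r_k^{2-m}+C$, so $r_k\ge ck^{-\sigma}$. For the upper bound, (5.4) shows that $E_k$ is comparable to $r_k^m$. Moreover,
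$$\nabla\Psi(x^{k+1})=\rho^{k+1}+\nabla g_s(x^k)-\nabla g_s(x^{k+1}).$$
By (2.1), (4.1) and (4.2), $r_{k+1}^{2m-2}\le CD_k$. Thus $E_{k+1}^{2-2/m}\le C(E_k-E_{k+1})$. Lemma 2.2 gives $E_k\le Ck^{-m\sigma}$, as required. □

*Proof of Theorem 5.1* Take a starting point as in Lemma 5.1, and suppose that $w^k\to w^*$. We derive a limiting differential equation and show that it has no solution with constant $w^*$.

*Step 1: rescaling.* Rewrite (5.3) as
$$\nabla g_0(x^k)-\nabla g_0(x^{k-1})+\nabla\Psi_0(x^k)=-L(d^{k+1}-d^k)-(1-\beta_k)(LI-A_k)d^k-(A_k-\bar A_k)d^k, \tag{5.7}$$
where $\bar A_k$ is the mean of $\nabla^2g_0$ over $[x^{k-1},x^k]$.

By (5.2) and (5.4), the $uu$, $uw$ and $ww$ blocks of $A_k-\bar A_k$ are $O(r_k^{m-2})$, $O(r_k^{m-1})$ and $O(r_k^m)$. Lemma 5.1 therefore gives the following orders.

| Term | $u$-component | $w$-component |
|---|---|---|
| $d^k$ and $(LI-A_k)d^k$ | $O(k^{-1-\sigma})$ | $O(k^{-1})$ |
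| $(A_k-\bar A_k)d^k$ | $O(k^{-2-\sigma})$ | $O(k^{-2-2\sigma})$ |

For $J$ satisfying (5.1), let $U_J$ be piecewise linear with $U_J(k/J)=J^\sigma u^k$. These functions are uniformly bounded and uniformly Lipschitz on compact subsets of $(0,1]$. A subsequence converges locally uniformly to a locally Lipschitz function $U$ with $|U(t)|\ge ct^{-\sigma}$.

Fix $t\in(0,1)$ and sum (5.7) over $tJ<k\le J$. Multiply the $u$-component by $J^\sigma$ and the $w$-component by $J^{2\sigma}$. The first term on the right telescopes, and the entire right-hand side is
$$O\big(J^{2\sigma-1}(1+\Gamma_J)\big)=O(J^{2\sigma-\tau})\to0.$$
The four gradients in (5.2) are homogeneous in $u$ of degrees $1,2,m-1,m$. Since $\sigma(m-2)=1$, passing to the limit gives
$$\nabla g_0(U(1),w^*)-\nabla g_0(U(t),w^*)+\int_t^1\nabla\Psi_0(U(t'),w^*)\,dt'=0. \tag{5.8}$$

*Step 2: rotation.* Define, almost everywhere,
$$\mu:=\frac{U'}{|U|^{m-2}U},\qquad z:=\frac{w^*\bar U}{U}.$$
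The function $z$ is continuous and $|z|\le3\varepsilon$. Differentiating (5.8) and using (5.2), we find
$$(1+|z|^2)\mu+\varepsilon z\bar\mu=-1-3m|z|^2+\varepsilon(m-2)\operatorname{Im}z-2\mathrm i\varepsilon z, \tag{5.9}$$
$$(6+2\operatorname{Re}\mu)\,z=\varepsilon(\mathrm i-\mu). \tag{5.10}$$
With constants depending only on $m$, (5.9) gives $\mu=-1+O(\varepsilon^2)$. Then (5.10) gives $z=\varepsilon(1+\mathrm i)/4+O(\varepsilon^3)$. By continuity, $\operatorname{Re}z\ge\varepsilon/8$ on all of $(0,1]$.

The imaginary part of (5.9) now yields
$$\operatorname{Im}\mu=\varepsilon\operatorname{Im}z-2\varepsilon\operatorname{Re}z+O(\varepsilon^4)=-\frac{\varepsilon^2}4+O(\varepsilon^4)\le-\frac{\varepsilon^2}8.$$
A continuous argument of $U$ therefore satisfies
$$(\arg U)'=|U|^{m-2}\operatorname{Im}\mu\le-c/t.$$
Hence $\arg U(t)\to\infty$ as $t\downarrow0$. But $z=w^*\exp(-2\mathrm i\arg U)$, so $\operatorname{Re}z$ cannot stay positive. This contradiction shows that $\{w^k\}$ does not converge. □

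**Remark 5.1** By Remark 3.1(iii), condition (5.1) holds for (1.3) if $\tau<\omega$, and for (1.2) with any $\tau<1$. The divergence is caused by the splitting: with (1.2), the iterates converge if the same convex objective is split as $f=\Psi$, $g_s=0$ [8, 17]. The order $p$ cannot be infinite. Indeed, $C^\infty$ semialgebraic functions are analytic [6, Sect. 8.1], so Theorem 4.2(iii) would apply.

### 5.3 Parameters that work for every subanalytic problem

Call $\{\beta_k\}\subseteq[0,1]$ *safe* if, for every problem (1.1) satisfying Assumption A, every sequence generated by EPDCA converges.

**Theorem 5.2** (Characterization of safe parameters)

(i) *A nondecreasing sequence $\{\beta_k\}$ is safe if and only if, for every $\varepsilon>0$, $1-\beta_k\ge k^{-\varepsilon}$ for all large $k$.*

(ii) *Suppose that (1.2) is restarted in consecutive cycles of prescribed lengths $T_1\le T_2\le\cdots$. The resulting sequence is safe if and only if $\log T_j=o(\log j)$.*

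*Proof* (i) If the condition holds, then for $\varepsilon\in(0,1]$ and large $k$ the sum in (4.14) is at least $\lfloor k^\varepsilon\rfloor(2k)^{-\varepsilon/2}\ge1$. Theorem 4.4(ii) applies.

Otherwise, there is $\varepsilon\in(0,1]$ with $1-\beta_k<k^{-\varepsilon}$ for infinitely many $k$. For large such $k$ and $J=k^2$, monotonicity gives
$$\Gamma_J\le J^{1/2}+J^{1-\varepsilon/2}\le J^{1-\varepsilon/4}.$$
Theorem 5.1 applies.

(ii) Each cycle begins with a zero parameter. If $k$ lies in cycle $j$, then $k\ge j-1$, and the next cycle begins within $T_j$ steps. Thus $\log T_j=o(\log j)$ implies (4.14).

Otherwise, there is $\varepsilon>0$ with $T_j\ge j^\varepsilon$ for infinitely many $j$. For such $j$, let $J$ be the last index of cycle $2j$, so that $J\ge j^{1+\varepsilon}$. By Remark 3.1(iii), each cycle contributes $O(\log J)$ to $\Gamma_J$. Hence $\Gamma_J\le CJ^{1/(1+\varepsilon)}\log J$, and Theorem 5.1 applies again. □

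For example, $\beta_k=1-1/\log(k+3)$ is safe. The unfrozen rule (1.3) is unsafe for every $\omega\in(0,1]$, and so are restarts with linearly growing or doubling periods.

## 6 Conclusion

For subanalytic problems satisfying Assumption B, EPDCA can fail to converge only by accumulating on the closure of the union of flat stationary segments. When there are no such segments, every choice of parameters in $[0,1]$ gives convergence with a rate. This includes real-analytic components and the two regularized least squares models of Corollary 5.1. On the full subanalytic class, the power-type parameters always give convergence of $\nabla f(x^k)$, but convergence of $x^k$ can fail for every power $\omega\in(0,1]$.

Two questions remain open. We do not know whether Assumption B can be removed from Theorem 4.2(ii), or whether the constant $\frac12$ in Theorem 4.4(i) is sharp.
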